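# A Criterion for Lipschitz Dependence on the Layer Thickness in Flat Frictionless Elastic Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of a variational–hemivariational contact problem depends on the thickness $g$ of the layer covering a rigid foundation, when $g$ varies in the uniform norm. The body is three-dimensional, homogeneous and linearly elastic. Its contact zone is flat and separated from the clamped part, and the usual smallness condition holds. For frictionless contact, a convex layer potential and a nondegenerate load, we prove that the contact pressure, measured in $H^{-2}$, is a Lipschitz function of $g$ if and only if the surface Green kernel of the material satisfies Frostman's maximum principle. Otherwise the optimal Hölder exponent lies strictly between $1/2$ and $1$. It comes arbitrarily close to $1/2$ for explicit tetragonal materials. Under a nondegeneracy condition that includes slip, the loss of Lipschitz dependence persists with friction and nonconvex potentials.

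**Keywords** Continuous dependence · Variational–hemivariational inequality · Anisotropic elasticity · Maximum principle · Optimal control

**Mathematics Subject Classification** 49J40 · 74M15 · 74E10 · 31C15 · 47J20

## 1 Introduction

This paper asks how much the state of an elastic body in contact can change when the foundation is changed by a uniformly small amount. Such changes arise from manufacturing tolerances, from roughness, and from the discretization of a design variable.

The model is that of Migórski, Ochal and Sofonea [10]. A body $\Omega$ is clamped on $\Gamma_1$ and loaded on $\Gamma_2$. On $\Gamma_3$ it may touch a rigid base covered by a soft layer of thickness $g\ge0$. Let
$$V=\{\boldsymbol v\in H^1(\Omega;\mathbb R^3):\boldsymbol v=0\text{ on }\Gamma_1\},\qquad U(g)=\{\boldsymbol v\in V: v_\nu\le g\text{ on }\Gamma_3\}.$$
With the elasticity operator $A$, a friction bound $F_b$, a layer potential $j_\nu$ and its Clarke derivative $j_\nu^0$, the problem is the following.

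**Problem 1** Find $\boldsymbol u=\boldsymbol u(g)\in U(g)$ such that, for all $\boldsymbol v\in U(g)$,
$$\langle A\boldsymbol u,\boldsymbol v-\boldsymbol u\rangle+\int_{\Gamma_3}F_b(u_\nu)(|\boldsymbol v_\tau|-|\boldsymbol u_\tau|)+\int_{\Gamma_3}j_\nu^0(u_\nu;v_\nu-u_\nu)\ge\langle\boldsymbol f,\boldsymbol v-\boldsymbol u\rangle .$$

The case $F_b=j_\nu=0$ is Signorini's problem with gap $g$.

Jiang and Zeng [8] proved continuous dependence on a parameter in the constraint set and deduced the existence of optimal controls; see also [15, 17]. For dilations and translations of one fixed set, the proof of [8, Theorem 14] leads to a modulus of square-root type. For scalar obstacle problems the comparison principle gives much more, namely Lipschitz dependence on the obstacle in the uniform norm [13]. The elasticity system has no such principle. In the isotropic frictionless case one can use a reduction to the half-Laplacian, which underlies the comparison arguments of [2] and the regularity theory of [14]. We know of no earlier result that decides Lipschitz dependence for anisotropic bodies.

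Our main result, Theorem 18, decides it for a flat frictionless contact zone, a convex $j_\nu$ and a nondegenerate load. The answer depends only on the material and its orientation:

*The contact pressure depends Lipschitz continuously on $g$, from $C(\overline\Gamma_3)$ into $H^{-2}$, if and only if a half-space of the same material, under any nonnegative pressure, attains its largest surface deflection in the loaded region.*

This property is Frostman's maximum principle. It can hold even when the boundary operator has no comparison principle (Example 21). When it fails, a single smooth average of the pressure already fails to be Lipschitz, and the optimal exponent lies strictly between $1/2$ and $1$. Thus the square root can be improved for each material, but no better exponent is valid for all materials (Theorem 22).

The first part of the paper proves sufficiency. Frostman's principle makes the boundary operator a quotient of two Markov generators, and Kato's inequality can be applied to both at once. Such quotients and their link with the maximum principle go back to Beurling and Deny [7, 9]. The hidden Minkowski matrices of complementarity theory are a finite-dimensional relative [11, 12].

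The second part proves necessity. Any violation of the principle yields a pattern of contact spots that acts as a lever, and nesting levers on many scales multiplies their gain. Each step uses the critical scaling of Cioranescu and Murat [5].

Section 2 collects the potential theory, and Section 3 gives the hypotheses and the square-root estimate. Sections 4 and 5 contain the two parts just described. Section 6 draws a consequence for optimal control, and Section 7 treats a family of tetragonal materials.

## 2 Preliminaries

Function spaces without a stated domain are taken over $\mathbb R^2$, and $\operatorname{sign}0=0$. Let $X=[0,\infty]\times S^1$.

**Definition 2** A function $\psi:\mathbb R^2\to\mathbb R$ is *negative definite* if
$$\psi(\xi)=\int_X\frac{1-\cos(r\omega\cdot\xi)}{\min(1,r^2)}\,d\sigma(r,\omega)\tag{1}$$
for a finite measure $\sigma\ge0$. The integrand means $(\omega\cdot\xi)^2/2$ at $r=0$ and $1$ at $r=\infty$.

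This is the real Lévy–Khintchine formula [3]. We have $0\le\psi\le C(1+|\xi|^2)$, and $e^{-t\psi}$ is the Fourier transform of a symmetric subprobability measure. If $(1+|\xi|^2)\hat y\in L^1$, the multiplier $\Psi=\psi(D)$ is given by
$$\Psi y(x)=\int_X\frac{2y(x)-y(x+r\omega)-y(x-r\omega)}{2\min(1,r^2)}\,d\sigma,\tag{2}$$
where the integrand extends continuously to $X$. It maps Schwartz functions into $L^1\cap L^\infty$.

**Lemma 3** (Courrège [6]) *Let $T$ be a real even linear functional on $C_c^\infty$ with $T(\phi)\ge0$ whenever $\phi(0)=\max\phi$. Then $T(\phi)=\Psi\phi(0)$ for a negative definite $\psi$.*

**Lemma 4** (Kato's inequality) *Let $(1+|\xi|^2)\hat y\in L^1$, let $s$ be measurable with $|s|\le1$ and $sy=|y|$, and let $\chi\ge0$ be a Schwartz function. Then $\int|y|\Psi\chi\le\int\chi s\Psi y$.*

*Proof* For $P_t=e^{-t\Psi}$ we have $s(y-P_ty)\ge|y|-P_t|y|$. Hence $\int\chi s(y-P_ty)\ge\int|y|(\chi-P_t\chi)$. As $t\to0$, $(y-P_ty)/t\to\Psi y$ uniformly and $(\chi-P_t\chi)/t\to\Psi\chi$ in $L^1$. □

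Consider a homogeneous elastic half-space $\{x_3<0\}$. A normal traction $\mu$, without shear, produces the normal surface displacement $G\mu$ with $\widehat{G\mu}=\hat\mu/a$. The *surface stiffness* $a(\xi)$ is even, homogeneous of degree one, and smooth and positive for $\xi\ne0$ (see [16]). For isotropic materials it is a multiple of $|\xi|$. Fourier inversion in polar coordinates gives
$$G\mu(x)=\frac1{2\pi}\int_0^\pi\frac1{a(\omega)}\int_{\mathbb R}\mu(x+t\omega^\perp)\,dt\,d\varphi,\qquad\omega=(\cos\varphi,\sin\varphi).\tag{3}$$
So $G$ is convolution with the kernel $1/(2\pi a(x^\perp))$, which is comparable to $1/|x|$.

Like every smooth even function of degree one, $a$ satisfies $a(\xi)=\frac14\int_{S^1}|\xi\cdot\omega^\perp|\,\Delta a(\omega)\,d\omega$. Equivalently,
$$a(\xi)=\int(1-\cos\xi\cdot x)K(x)\,dx,\qquad K(x)=\frac{\Delta a(x^\perp)}{2\pi|x|^2}.\tag{4}$$
The bilinear form of $a(D)$ on $\dot H^{1/2}\subset L^4$ is therefore
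$$\mathcal E(y,z)=\frac12\iint K(x-x')(y(x)-y(x'))(z(x)-z(x'))\,dx\,dx'.$$
We have $K\ge0$ exactly when $a$ is convex. This is the case in which $a(D)$ has a comparison principle.

**Definition 5** $G$ satisfies *Frostman's principle* if $\max_{\mathbb R^2}G\mu=\max_{\operatorname{supp}\mu}G\mu$ for every nonzero $\mu\in C_c^\infty$ with $\mu\ge0$.

We shall compare this with the condition
$$\psi_1=a\,\psi_2\quad\text{for two nonzero negative definite functions }\psi_1,\psi_2.\tag{5}$$
By (4), condition (5) holds if $a$ is convex (take $\psi_2=1$) or if $|\xi|^2/a$ is convex (take $\psi_1=|\xi|^2$). The next lemma adapts the idea of Beurling and Deny [7, 9] to our kernel.

**Lemma 6** *Frostman's principle implies (5).*

*Proof* For $\mu\in C_c^\infty$ let $\Phi_\mu\in C(X)$ be the integrand of (2) with $y=G\mu$ and $x=0$. Suppose that $\mu\ge0$ vanishes near $0$. Frostman's principle, applied to the even part of $\mu$, shows that $\Phi_\mu\le0$ somewhere. These functions $\Phi_\mu$ thus form a convex cone disjoint from the open cone of strictly positive functions. By the Hahn–Banach theorem there is a nonzero measure $\sigma\ge0$ with $\int\Phi_\mu\,d\sigma\le0$ for all of them. Define $\psi_1$ by (1), and put
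$$T(\mu)=\Psi_1G\mu(0)=(2\pi)^{-2}\int\frac{\psi_1}{a}\,\hat\mu\,d\xi .$$

Let $\chi\in C_c^\infty$ be radially nonincreasing and equal to $1$ near $0$. If $\mu\ge0$ and $\mu(0)=0$, then $\mu_r=\mu\chi(\cdot/r)$ is bounded in $C^2$ as $r\to0$. Hence $\|G\mu_r\|_{C^2}\le Cr$, and $T(\mu)=\lim T(\mu-\mu_r)\le0$. Also, $G\chi$ is maximal at $0$ by (3), so $T(\chi)\ge0$.

Now let $\phi(0)=\max\phi$, and choose $\chi=1$ on $\operatorname{supp}\phi$. The function $\phi(0)\chi-\phi$ is nonnegative and vanishes at $0$. Therefore $T(\phi)\ge\phi(0)T(\chi)\ge0$. By Lemma 3, $\psi_1/a$ agrees off the origin with a negative definite function. □

**Lemma 7** *Let $D\subset\mathbb R^2$ be bounded and open, let $T$ be a bounded nonnegative self-adjoint operator on $L^2(D)$, and let $0\le\beta\in L^\infty(D)$ and $\phi\in L^2(D)$. Then $n=\beta(\phi-Tn)$ has a unique solution. It depends continuously in $L^2$ on $\phi$, on $T$ under strong convergence, and on $\beta$ under bounded a.e. convergence. It is bounded if $\phi$ is bounded and $T$ is a positive multiple of $G$.*

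*Proof* We have $n=\beta^{1/2}(I+\beta^{1/2}T\beta^{1/2})^{-1}\beta^{1/2}\phi$, and the inverse has norm at most one. For the last assertion, $G$ maps $L^2(D)$ into $L^4(D)$ and $L^4(D)$ into $L^\infty(D)$. □

## 3 Existence and Uniqueness Result

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. We use the norm $\|\boldsymbol v\|_V=\|\boldsymbol\varepsilon(\boldsymbol v)\|_{L^2(\Omega)}$ and the trace $\gamma:V\to L^2(\Gamma;\mathbb R^3)$. The following hypotheses are in force from now on.

$$\begin{cases}\Gamma_3\text{ is a nonempty open subset of }\{x_3=0\}=\mathbb R^2,\quad\overline\Gamma_3\cap\overline\Gamma_1=\emptyset,\\ \Omega\text{ coincides with }\{x_3<0\}\text{ in a neighbourhood of }\overline\Gamma_3.\end{cases}\tag{6}$$

$$\begin{cases}\langle A\boldsymbol u,\boldsymbol v\rangle=\int_\Omega\mathcal A\boldsymbol\varepsilon(\boldsymbol u)\cdot\boldsymbol\varepsilon(\boldsymbol v),\text{ where }\mathcal A\text{ is constant and symmetric,}\\ \mathcal A\boldsymbol\varepsilon\cdot\boldsymbol\varepsilon\ge\alpha_{\mathcal A}|\boldsymbol\varepsilon|^2\text{ for symmetric }\boldsymbol\varepsilon,\quad\alpha_{\mathcal A}>0.\end{cases}\tag{7}$$

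$$\begin{cases}F_b:\mathbb R\to\mathbb R_+\text{ is }L_{F_b}\text{-Lipschitz and vanishes on }(-\infty,0],\\ J(r)=j_\nu(r)+\frac\alpha2r^2\text{ is convex for some }\alpha\ge0,\quad|\partial j_\nu(r)|\le C(1+|r|).\end{cases}\tag{8}$$

$$(L_{F_b}+\alpha)\|\gamma\|^2<\alpha_{\mathcal A}.\tag{9}$$

$$\boldsymbol f\text{ consists of a body force in }L^2(\Omega;\mathbb R^3)\text{ and a traction in }L^4(\Gamma_2;\mathbb R^3).\tag{10}$$

When $j_\nu$ is convex we take $\alpha=0$. The thickness ranges over $\mathcal P=C(\overline\Gamma_3;\mathbb R_+)$, with the uniform norm.

**Theorem 8** *For every $g\in\mathcal P$, Problem 1 has a unique solution, which is bounded in $V$ independently of $g$. Moreover,*
$$\|\boldsymbol u(g_1)-\boldsymbol u(g_2)\|_V\le C(\boldsymbol f)\,\|g_1-g_2\|_\infty^{1/2}.\tag{11}$$
*With $V$ in place of $U(g)$, the problem is uniquely solvable for every load in $V^*$, and its solution is a Lipschitz function of the load.*

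*Proof* Unique solvability is proved in [10]. Testing with $\boldsymbol v=0$ gives the bound. Let $\epsilon=\|g_1-g_2\|_\infty$, and fix $\boldsymbol e\in V$ with $\boldsymbol e=\boldsymbol\nu$ on $\Gamma_3$. Test the two inequalities with $\boldsymbol u_2-\epsilon\boldsymbol e$ and $\boldsymbol u_1-\epsilon\boldsymbol e$, and add. By (8) and the subadditivity of $j_\nu^0$,
$$\big(\alpha_{\mathcal A}-(L_{F_b}+\alpha)\|\gamma\|^2\big)\|\boldsymbol u_1-\boldsymbol u_2\|_V^2\le C(\boldsymbol f)\,\epsilon .$$
The same computation with $\epsilon=0$ and two loads gives the last assertion. □

The *contact pressure* $p(g)=-\sigma_\nu\in H^{-1/2}$ is defined by
$$\langle p(g),\phi\rangle=\langle\boldsymbol f-A\boldsymbol u(g),\boldsymbol v\rangle,\qquad\boldsymbol v\in V,\quad\boldsymbol v=\phi\boldsymbol\nu\text{ on }\Gamma_3.$$
It does not depend on the choice of $\boldsymbol v$, and it is supported in $\overline\Gamma_3$.

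Fix a small open neighbourhood $\Sigma$ of $\overline\Gamma_3$ in the plane. For a normal traction $\mu$ on $\Sigma$, let $\mathcal G\mu$ be the normal trace on $\Sigma$ of $A^{-1}(\mu\boldsymbol\nu)$. The operator $\mathcal G$ is symmetric and nonnegative. Densities on $\Gamma_3$ are extended by zero.

**Lemma 9**

(i) *Let $D'\Subset D\subset\Sigma$ be open. If $\boldsymbol v\in V$ solves the elasticity system with body force $\boldsymbol b$ and has traction $\boldsymbol h$ on $D$, then*
$$\|\boldsymbol v\|_{C^{1/2}(\overline{D'})}\le C\big(\|\boldsymbol v\|_V+\|\boldsymbol b\|_{L^2(\Omega)}+\|\boldsymbol h\|_{L^4(D)}\big).$$

(ii) *$S=\mathcal G-G$ has a smooth kernel on $\overline\Sigma\times\overline\Sigma$.*

(iii) *For $\mu$ supported in $\overline\Gamma_3$, both $\langle\mu,\mathcal G\mu\rangle$ and $\langle\mu,G\mu\rangle$ are comparable to $\|\mu\|_{H^{-1/2}}^2$, and $\|G\mu\|_{L^4}\le C\|\mu\|_{H^{-1/2}}$.*

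*Proof* We use local regularity for the traction problem [1]. For (i), subtract the half-space field generated by $\boldsymbol h1_D$. Its kernel is homogeneous of degree $-1$, so its trace is in $C^{1/2}$. The remainder is traction free on $D$ and lies locally in $H^2\subset C^{1/2}$.

For (ii), the fields generated by $\mu$ in $\Omega$ and in the half-space differ, near $\overline\Sigma$, by a traction-free solution. So, on a slightly larger set, $S$ maps $H^{-1/2}$ into every $H^k$. By symmetry and interpolation it maps every $H^{-k}$ into $H^k$.

Part (iii) follows from the trace and Sobolev theorems and the local integrability of $1/a$. □

## 4 Lipschitz Dependence

We introduce the material constant
$$\theta_0=\frac{1+\eta}2,\qquad\eta=\left(\frac{\min_{S^1}a}{\max_{S^1}|\Delta a|}\right)^{1/2}.\tag{12}$$
Since $a$ and $\Delta a$ have the same mean on $S^1$, we have $\frac12<\theta_0\le1$. The key estimate concerns a body resting on springs of arbitrary stiffness $\beta$.

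**Lemma 10** *Let $0\le\beta\in L^\infty(\Gamma_3)$ and $\phi\in H^2$, and let $n=\beta z$, $z=\phi-\mathcal Gn$ on $\Gamma_3$. With constants independent of $\beta$, the following hold.*

(i) *If (5) holds, then $\int\beta|z|\le C\|\phi\|_{H^2}$.*

(ii) *For every material, $\int\beta|z|^q\le C\|\phi\|_{H^2}^q$, where $q=1/\theta_0$.*

*Proof* By Lemma 7 we may assume that $\phi$ is smooth and $\beta\in C_c^\infty(\Gamma_3)$. Then $n\in C_c^\infty$, because $\mathcal G$ gains one derivative. Normalize $\|\phi\|_{H^2}=1$. The identity $\int\beta z^2+\langle n,\mathcal Gn\rangle=\langle n,\phi\rangle$ gives $\|n\|_{H^{-1/2}}\le C$.

Take $\chi_0\in C_c^\infty(\Sigma)$ equal to $1$ on $\Gamma_3$, put $\tilde\phi=\chi_0(\phi-Sn)$, and extend $z$ to the plane by $z=\tilde\phi-Gn$. By Lemma 9,
$$\|\tilde\phi\|_{H^2}+\|z\|_{L^4}\le C.\tag{13}$$

(i) By (5), $\Psi_1z+\Psi_2n=\Psi_1\tilde\phi$. The function $s=\operatorname{sign}z$ satisfies both $sz=|z|$ and $sn=|n|$. Two applications of Lemma 4, with $\chi=e^{-\delta|x|^2}$, give
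$$\int|n|\Psi_2\chi\le\int\chi|\Psi_1\tilde\phi|+\int|z||\Psi_1\chi|\le C.$$
Here we fix $\delta>0$ so that $4\delta|x|^2\le1$ on $\Gamma_3$. For $x\in\Gamma_3$ and all $y$,
$$\frac{\chi(x+y)+\chi(x-y)}{2\chi(x)}=e^{-\delta|y|^2}\cosh(2\delta x\cdot y)\le e^{-\delta|y|^2/2}.$$
Since $\psi_2\ne0$, formula (2) shows that $\Psi_2\chi\ge c>0$ on $\Gamma_3$. This proves (i).

(ii) We use an $L^q$-dissipativity argument, in the spirit of [4]. For $\delta>0$ let $\vartheta_t=\max(|t|,\delta)^{(q-2)/2}$ and $B_t=t\vartheta_t$. For real $s,t$,
$$(s-t)(s\vartheta_s^2-t\vartheta_t^2)=(B_s-B_t)^2-st(\vartheta_s-\vartheta_t)^2,\qquad|st|(\vartheta_s-\vartheta_t)^2\le\eta^2(|B_s|-|B_t|)^2.$$
To see the inequality, divide by $|B_sB_t|$. Since $(2-q)/q=\eta$, we have $|\log(\vartheta_s/\vartheta_t)|\le\eta\,\big|\log|B_s/B_t|\big|$, and it remains to use $\sinh(\eta x)\le\eta\sinh x$ for $x\ge0$.

From (4) and (12) we obtain
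$$\mathcal E(z,z\vartheta_z^2)\ge\Big(\min_{S^1}a-\eta^2\max_{S^1}|\Delta a|\Big)\|B_z\|_{\dot H^{1/2}}^2=0.$$
Test $a(D)z+\beta z=a(D)\tilde\phi$ with $z\vartheta_z^2$ and let $\delta\to0$. This gives
$$\int\beta|z|^q\le\int|a(D)\tilde\phi|\,|z|^{q-1}.$$
The function $a(D)\tilde\phi$ is bounded in $L^2$ and is $O(|x|^{-3})$ at infinity. So (13) and Hölder's inequality finish the proof. □

**Theorem 11** *Let $F_b=0$ and let $j_\nu$ be convex. Let $\Omega'\subset\Omega$ be open and at positive distance from $\Gamma_3$. Then, for all $g_1,g_2\in\mathcal P$,*
$$\|p(g_1)-p(g_2)\|_{H^{-2}}+\|\boldsymbol u(g_1)-\boldsymbol u(g_2)\|_{L^2(\Omega')}\le C(\boldsymbol f)\,\|g_1-g_2\|_\infty^{\theta_0}.$$
*If (5) holds, the estimate is true with exponent $1$ and a constant independent of $\boldsymbol f$ and $j_\nu$.*

*Proof* We begin with a reduction that is valid for any $\alpha$ in (8), (9). Since $F_b=0$, the solution minimizes over $U(g)$ the strongly convex functional
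$$\frac12\langle A\boldsymbol v,\boldsymbol v\rangle-\frac\alpha2\int_{\Gamma_3}v_\nu^2+\int_{\Gamma_3}J(v_\nu)-\langle\boldsymbol f,\boldsymbol v\rangle .$$
Replace $J$ by its Moreau envelope $J_k$, whose derivative is $k$-Lipschitz, and replace the constraint by the penalty $\frac k2\int_{\Gamma_3}((v_\nu-g)^+)^2$. These functionals increase to the constrained one, so their minimizers $\boldsymbol u^k$ converge to $\boldsymbol u(g)$ in $V$. The pressures
$$p^k=J_k'(u_\nu^k)-\alpha u_\nu^k+k(u_\nu^k-g)^+$$
converge to $p(g)$ in $H^{-1/2}$. Testing with $\boldsymbol e$ and using (8), we find $\|p^k\|_{L^1}\le C(\boldsymbol f)$ for large $k$.

Let $\epsilon=\|g_1-g_2\|_\infty>0$ and $w=u_{1\nu}^k-u_{2\nu}^k$ on $\Gamma_3$. By monotonicity, $m=p_1^k-p_2^k+\alpha w$ equals $\beta'w+\beta''(w-g_1+g_2)$ with measurable $0\le\beta',\beta''\le k$. Thus
$$m=\beta(w-h),\qquad w=-\mathcal G(m-\alpha w),\qquad0\le\beta\in L^\infty(\Gamma_3),\quad|h|\le\epsilon.\tag{14}$$

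Now let $\alpha=0$, and take $n,z$ as in Lemma 10. Then
$$\int m\phi=\int mz+\int n\,\mathcal Gm=\int n(w-h)-\int nw=-\int\beta zh.\tag{15}$$
Under (5), Lemma 10(i) gives $\|m\|_{H^{-2}}\le C\epsilon$.

For a general material, replace $(\beta,h)$ by
$$\tilde\beta=\frac{|m|}{w\operatorname{sign}m+2\epsilon},\qquad\tilde h=-2\epsilon\operatorname{sign}m.$$
Where $m\ne0$ we have $w\operatorname{sign}m\ge|w-h|-\epsilon$. Hence $0\le\tilde\beta\le\min(\beta,|m|/\epsilon)$, and still $m=\tilde\beta(w-\tilde h)$. By (15), Hölder's inequality and Lemma 10(ii),
$$\|m\|_{H^{-2}}\le C\epsilon\,(\|m\|_{L^1}/\epsilon)^{1-\theta_0}\le C(\boldsymbol f)\,\epsilon^{\theta_0}.$$
Letting $k\to\infty$ gives both pressure estimates.

Finally, for $\boldsymbol b\in L^2(\Omega';\mathbb R^3)$ the field $A^{-1}\boldsymbol b$ is smooth near $\overline\Gamma_3$, with bounds in terms of $\|\boldsymbol b\|_{L^2}$. The identity $\int\boldsymbol b\cdot(\boldsymbol u_1-\boldsymbol u_2)=-\langle p_1-p_2,(A^{-1}\boldsymbol b)_\nu\rangle$ gives the displacement estimates. □

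When $a$ is convex, we obtain a pointwise estimate and can allow nonconvex potentials.

**Theorem 12** *Let $F_b=0$ and let $a$ be convex, as it is for isotropic materials. Then, with $C$ independent of $\boldsymbol f$,*
$$\|u_\nu(g_1)-u_\nu(g_2)\|_{L^\infty(\Gamma_3)}\le C\|g_1-g_2\|_\infty\qquad(g_1,g_2\in\mathcal P).$$

*Proof* It suffices to bound $w$ in (14). We first claim that
$$m=\beta(w-h)\ \text{ and }\ |w+Gm|+|h|\le M\text{ on }\Gamma_3\quad\Longrightarrow\quad|w|\le2M.$$
Put $y=-Gm$. Then $m\ge0$ where $y>M$. Since $K\ge0$,
$$\mathcal E((y-M)^+,(y-M)^+)\le\mathcal E(y,(y-M)^+)=-\int m(y-M)^+\le0.$$
So $y\le M$, and likewise $y\ge-M$. The claim follows.

Let $(m^0,w^0)$ solve (14) with the same $\beta,h$ and with $\alpha=0$. By (15) and Lemma 10(i), $\|m^0\|_{H^{-2}}\le C\epsilon$. Hence $w^0+Gm^0=-Sm^0$ is uniformly $O(\epsilon)$, and the claim gives $|w^0|\le C\epsilon$.

Next let $w^1=w-w^0$ and $d=m-\alpha w-m^0=(\beta-\alpha)w^1-\alpha w^0$. Then $w^1=-\mathcal Gd$, and, with norms in $L^2(\Gamma_3)$,
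$$\alpha_{\mathcal A}\|\gamma\|^{-2}\|w^1\|^2\le\langle d,\mathcal Gd\rangle\le\alpha\|w^1\|^2+\alpha\|w^0\|\|w^1\|.$$
By (9) and Lemma 9, $\|w\|_{L^4(\Gamma_3)}+\|m-\alpha w\|_{H^{-2}}\le C\epsilon$. Thus $w+Gm=\alpha Gw-S(m-\alpha w)$ is uniformly $O(\epsilon)$, and the claim applies again. □

## 5 Loss of Lipschitz Dependence

**Definition 13** Let $0<\rho<1<N$. A bounded function $\lambda$ with compact support is a *$(\rho,N)$-lever* if
$$0<\|\lambda\|_{L^1}\le N\int\lambda,\qquad(1+G\lambda)\operatorname{sign}\lambda\le\rho\quad\text{a.e.}$$

One should think of $\lambda^+$ and $\lambda^-$ as the pressures on two foundations. The foundations differ by at most $\rho$, yet the two displacements differ by $1$ far from the contact spots. The dilation $\lambda\mapsto r^{-1}\lambda(\cdot/r)$ preserves the definition and multiplies $\int\lambda$ by $r$, so we may normalize $\int\lambda=1$.

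**Lemma 14** *If Frostman's principle fails, a lever exists.*

*Proof* There is $0\le\mu\in C_c^\infty$ with $G\mu<1$ on $\operatorname{supp}\mu$ and $G\mu>1$ somewhere. Take a nonzero $0\le\mu'\in C_c^\infty(\{G\mu>1\})$. Put $n=\mu-\delta\mu'$ and $z=1-Gn$. For small $\delta>0$, $z$ is positive on $\operatorname{supp}\mu$ and negative on $\operatorname{supp}\mu'$. Hence $n=\beta z$ with a bounded, compactly supported $\beta\ge0$.

Since $n$ has a negative part, we can choose $\rho\in(0,1)$ with $\rho\int|n|>\int n$. Use Lemma 7 to solve
$$\lambda=\beta(\rho\operatorname{sign}n-1-G\lambda).$$
This equation implies $(1+G\lambda)\operatorname{sign}\lambda\le\rho$. Moreover,
$$\int\lambda=\int\lambda z+\int nG\lambda=\rho\int|n|-\int n>0.\qquad\square$$

We now divide the plane into squares $Q$ of side $\ell$ and centre $x_Q$. We write $\frac12Q$ for the concentric square of side $\ell/2$.

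**Lemma 15** *Let $m$ be bounded with compact support. Let $m^Q$ be bounded functions supported in $Q$, equal to zero if $Q$ misses $\operatorname{supp}m$, such that*
$$\int m^Q=\int_Qm,\qquad\|m^Q\|_{L^1}\le C\ell^2,\qquad|m^Q|\le C\text{ outside }\tfrac12Q.$$
*Then $m_\ell=\sum_Qm^Q$ satisfies $Gm_\ell=Gm+Gm^Q+o(1)$ on $Q$ as $\ell\to0$, uniformly in the point and in $Q$.*

*Proof* Let $x\in Q$. Then $G(m1_Q)(x)=O(\ell)$. For $Q'\ne Q$,
$$|G(m^{Q'}-m1_{Q'})(x)|\le C\ell^3|x_Q-x_{Q'}|^{-2}.$$
For adjacent squares this follows from the two size bounds. For the others it follows from the vanishing mean and the bound $C|x|^{-2}$ on the gradient of the kernel. The sum over $Q'$ is $O(\ell|\log\ell|)$. □

Given $\lambda$ with $\int\lambda=1$, a square with $m_Q=\int_Qm\ne0$, and a number $c_Q>0$, we shall use the cell
$$m^Q(x)=m_Qr_Q^{-2}\lambda(y),\qquad y=\frac{x-x_Q}{r_Q},\qquad r_Q=\frac{|m_Q|}{c_Q}.\tag{16}$$
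Its potential is $Gm^Q(x)=c_Q(\operatorname{sign}m_Q)G\lambda(y)$. If the $c_Q$ are bounded away from zero, then $r_Q=O(\ell^2)$, so the cell is supported in $\frac12Q$ for small $\ell$. When $m_Q=0$ we take $m^Q=0$.

**Lemma 16** *If a $(\rho,N)$-lever exists, there are bounded, compactly supported functions $\lambda_k$, $k\ge1$, and numbers $0<\rho_k<2\rho^k$ such that*
$$\int\lambda_k=1,\quad\|\lambda_k\|_{L^1}\le N^k,\quad(1+G\lambda_k)\operatorname{sign}\lambda_k\le\rho_k,\quad\|G|\lambda_k|\|_\infty\le CN^k.$$

*Proof* Let $\lambda_1=\lambda$ be the normalized lever. Given $m=\lambda_k$ and a square with $m_Q\ne0$, put
$$c_Q=(1+Gm(x_Q))\operatorname{sign}m_Q.$$
The function $m$ has the sign of $m_Q$ on a subset of $Q$ of positive measure, and $Gm$ is uniformly continuous. So $c_Q\le\rho_k+o(1)$.

If $c_Q\le\rho\rho_k$, let $m^Q=\ell^{-2}m_Q1_Q$. Otherwise use the cell (16). By Lemma 15, on $Q$ the quantity $(1+Gm_\ell)\operatorname{sign}m_\ell$ equals $c_Q+o(1)$ in the first case. In the second case it equals
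$$c_Q(1+G\lambda(y))\operatorname{sign}\lambda(y)+o(1).$$
In both cases it is at most $\rho\rho_k+o(1)$. Also $\int m_\ell=1$ and $\|m^Q\|_{L^1}\le N\int_Q|m|$.

Add to each $|m^Q|$ the nonnegative multiple of $1_Q$ that raises its integral to $N\int_Q|m|$. Lemma 15, applied to $N|m|$, then gives
$$\|G|m_\ell|\|_\infty\le N\|G|\lambda_k|\|_\infty+2\|G|\lambda|\|_\infty+o(1).$$
Take $\lambda_{k+1}=m_\ell$ with $\ell$ small. Since $N>1$, the last recursion gives the bound $CN^k$. □

Let $\boldsymbol u^*$ solve Problem 1 with $V$ in place of $U(g)$, that is, without the rigid base. It is continuous on $\overline\Gamma_3$, as Step 1 below shows. We call the load *nondegenerate* if
$$\begin{cases}\text{there is }x_0\in\Gamma_3\text{ such that}\\ \text{(a) }u_\nu^*(x_0)>0,\\ \text{(b) }j_\nu\text{ is of class }C^{1,1}\text{ near }u_\nu^*(x_0),\\ \text{(c) }F_b\equiv0\text{ or }\boldsymbol u_\tau^*(x_0)\ne0.\end{cases}\tag{17}$$
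Condition (a) cannot be dropped: if $u_\nu^*\le0$ on $\Gamma_3$, then $\boldsymbol u(g)=\boldsymbol u^*$ for every $g$. The next theorem allows friction and a nonconvex $j_\nu$.

**Theorem 17** *Assume (17), and suppose that a $(\rho,N)$-lever exists. Put*
$$\theta_1=\frac{\log N}{\log(N/\rho)}<1.$$
*There is $\phi\in C_c^\infty(\Gamma_3)$ with the following property. Every neighbourhood of $\max(u_\nu^*,0)$ in $\mathcal P$ contains sequences $g_1^k,g_2^k$ with $0<\|g_1^k-g_2^k\|_\infty\to0$ and*
$$\langle p(g_1^k)-p(g_2^k),\phi\rangle\ge c\,\|g_1^k-g_2^k\|_\infty^{\theta_1},$$
*where $c>0$ does not depend on $k$.*

*Proof* We prescribe the reactions of the rigid base first and choose the thicknesses afterwards.

*Step 1: prescribed reactions.* For $\mu\in L^\infty(\Gamma_3)$, let $\boldsymbol v=\boldsymbol v[\mu]$ solve the unconstrained problem with load $\boldsymbol f-\mu\boldsymbol\nu$. By the subdifferential sum rule, this means that
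$$A\boldsymbol v+\boldsymbol\zeta+\mu\boldsymbol\nu=\boldsymbol f,\qquad\zeta_\nu\in\partial j_\nu(v_\nu),\quad\boldsymbol\zeta_\tau\in F_b(v_\nu)\,\partial|\cdot|(\boldsymbol v_\tau)\quad\text{on }\Gamma_3.\tag{18}$$
The traction $\boldsymbol\zeta=\boldsymbol\zeta[\mu]$ satisfies $|\boldsymbol\zeta|\le C(1+|\boldsymbol v|)$, so it lies in $L^4(\Gamma_3)$. By Lemma 9(i), $\boldsymbol v$ is continuous on $\overline\Gamma_3$.

Let $\mu_n\rightharpoonup\mu$ in $H^{-1/2}$. Then $\boldsymbol v[\mu_n]$ is bounded in $V$, its trace is compact in $L^2$, and $\boldsymbol\zeta[\mu_n]$ is bounded in $L^4$. The inclusions in (18) have closed graph and convex values, so they pass to the limit. Uniqueness gives $\boldsymbol v[\mu_n]\rightharpoonup\boldsymbol v[\mu]$. Moreover, $\boldsymbol v[\mu_n]+A^{-1}(\mu_n\boldsymbol\nu)$ is bounded in $C^{1/2}(\overline\Gamma_3)$. With Lemma 9(ii), we conclude that
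$$\boldsymbol\zeta[\mu_n]\rightharpoonup\boldsymbol\zeta[\mu]\text{ in }L^4,\qquad v_\nu[\mu_n]+G\mu_n\to v_\nu[\mu]+G\mu\text{ uniformly on }\overline\Gamma_3.\tag{19}$$
In the same way, $\boldsymbol v[\mu]\to\boldsymbol u^*$ uniformly on $\overline\Gamma_3$ as $\|\mu\|_\infty\to0$.

*Step 2: the macroscopic pair.* By (17), the law (18) defines $\boldsymbol\zeta$ as a Lipschitz function of $\boldsymbol v$ on a ball around $\boldsymbol u^*(x_0)$. Choose a disc $D\Subset\Gamma_3$ centred at $x_0$ and $\tau_0>0$ so that, whenever $\|\mu\|_\infty\le\tau_0$, the values of $\boldsymbol v[\mu]$ on $D$ lie in this ball and satisfy $v_\nu[\mu]\ge u_\nu^*(x_0)/2$.

Let $\phi=\chi((\cdot-x_0)/r)$, where $\chi\in C_c^\infty(B_1)$ is nonzero and $0\le\chi\le1$. Suppose that $\|\mu_i\|_\infty\le\tau_0$ and $\mu_1-\mu_2=\delta\phi$ with $\delta>0$. Put $\boldsymbol w=\boldsymbol v[\mu_2]-\boldsymbol v[\mu_1]$. Theorem 8 gives
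$$\|\boldsymbol\zeta[\mu_1]-\boldsymbol\zeta[\mu_2]\|_{L^4(D)}\le C\|\boldsymbol w\|_V\le C\delta\|\phi\|_{L^{4/3}}\le C\delta r^{3/2}.$$
Lemma 9, applied to $\boldsymbol w-\delta A^{-1}(\phi\boldsymbol\nu)$, yields $|w_\nu-\delta G\phi|\le C\delta r^{3/2}$ on the concentric disc of half the radius of $D$. On $B_r(x_0)$ the function $G\phi$ is comparable to $r$. Further,
$$\int(\delta\phi+\zeta_\nu[\mu_1]-\zeta_\nu[\mu_2])\phi\ge\delta(cr^2-Cr^3).$$
We fix $r$ small. Then there are positive constants, independent of $\delta$ and $\mu_i$, with
$$c_1\delta\le w_\nu\le C_1\delta\text{ on }B_r(x_0),\qquad\int(\delta\phi+\zeta_\nu[\mu_1]-\zeta_\nu[\mu_2])\phi\ge2c_1\delta.\tag{20}$$

*Step 3: inserting the levers.* Fix a small $\tau\le\tau_0$. For each $k$ put
$$\delta=\tau N^{-k},\qquad m=\delta\phi,\qquad\mu_1=m\int\lambda_k^+,\qquad\mu_2=m\int\lambda_k^-.$$
Then $\|\mu_i\|_\infty\le\tau$ and $\mu_1-\mu_2=\delta\phi$, so (20) applies. Build $m_\ell$ from the cells (16), using $\lambda_k$ and $c_Q=w_\nu(x_Q)$. We let $\ell\to0$ with $k$ fixed. Lemma 15 gives, on $Q$,
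$$Gm_\ell^+=G\mu_1+c_QG\lambda_k^+(y)+o(1),\qquad Gm_\ell^-=G\mu_2+c_QG\lambda_k^-(y)+o(1).$$
The middle terms are absent when $m_Q=0$. The masses and potentials of $m_\ell^\pm$ are bounded, so these functions are bounded in $H^{-1/2}$. Hence $m_\ell^+\rightharpoonup\mu_1$ and $m_\ell^-\rightharpoonup\mu_2$ in that space.

Set $\boldsymbol u_1=\boldsymbol v[m_\ell^+]$ and $\boldsymbol u_2=\boldsymbol v[m_\ell^-]$. By (19),
$$u_{1\nu}=v_\nu[\mu_1]-c_QG\lambda_k^+(y)+o(1),\qquad u_{2\nu}=v_\nu[\mu_2]-c_QG\lambda_k^-(y)+o(1).\tag{21}$$
By Lemma 16 the middle terms are at most $C\delta N^k=C\tau$ in size. Thus, for $\tau$ small independently of $k$ and then $\ell$ small, both $u_{i\nu}$ are positive on $D$ and uniformly as close to $u_\nu^*$ as we wish.

On each square carrying a cell, (21) also gives $u_{2\nu}-u_{1\nu}=c_Q(1+G\lambda_k(y))+o(1)$. Therefore, for small $\ell$,
$$(u_{2\nu}-u_{1\nu})\operatorname{sign}m_\ell\le\epsilon:=3C_1\delta\rho^k.\tag{22}$$

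*Step 4: the thicknesses.* Define
$$g_1^k=\max(u_{1\nu},\,u_{2\nu}-\epsilon,\,0),\qquad g_2^k=\max(u_{2\nu},\,u_{1\nu}-\epsilon,\,0).$$
These functions lie in the prescribed neighbourhood, and $\|g_1^k-g_2^k\|_\infty\le\epsilon$. We have $u_{i\nu}\le g_i^k$. By (22), $u_{1\nu}=g_1^k$ where $m_\ell>0$, and $u_{2\nu}=g_2^k$ where $m_\ell<0$. Hence $\int m_\ell^+(v_\nu-u_{1\nu})\le0$ for all $\boldsymbol v\in U(g_1^k)$, which shows that $\boldsymbol u_1=\boldsymbol u(g_1^k)$. Likewise $\boldsymbol u_2=\boldsymbol u(g_2^k)$.

The two pressures are $m_\ell^\pm+\zeta_\nu[m_\ell^\pm]$. By (19) and (20), for small $\ell$,
$$\langle p(g_1^k)-p(g_2^k),\phi\rangle\ge c_1\tau N^{-k}.$$
In particular $g_1^k\ne g_2^k$. Since $\epsilon=3C_1\tau(\rho/N)^k$ and $(\rho/N)^{\theta_1}=1/N$, the theorem follows. □

We can now state the main result. Let $\theta_*$ be the supremum of all $\theta\in(0,1]$ for which $p:\mathcal P\to H^{-2}$ is Hölder continuous with exponent $\theta$.

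**Theorem 18** *Assume (6)–(10) and (17), with $F_b=0$ and $j_\nu$ convex. The following are equivalent.*

(a) *The map $p:\mathcal P\to H^{-2}$ is Lipschitz continuous.*

(b) *For all $\phi\in C_c^\infty(\Gamma_3)$ and $\theta\in(0,1)$, the function $g\mapsto\langle p(g),\phi\rangle$ is locally Hölder continuous with exponent $\theta$.*

(c) *$G$ satisfies Frostman's principle.*

(d) *The surface stiffness is a quotient of negative definite functions, as in (5).*

*If these conditions fail, then*
$$\tfrac12<\theta_0\le\theta_*\le\theta_1<1,$$
*where $\theta_0$ and $\theta_1$ depend only on $a$.*

*Proof* Clearly (a) implies (b). If (c) fails, so does (b), by Lemma 14 and Theorem 17. Lemma 6 shows that (c) implies (d), and Theorem 11 that (d) implies (a). The bounds on $\theta_*$ come from Theorems 11 and 17. □

**Remark 19** With friction we have proved only the necessity of Frostman's principle. Its sufficiency in that case, the case of curved contact zones, and the exact value of $\theta_*$ are not settled here.

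## 6 Optimal Control Problems

Let $F:\mathcal P\times H^{-2}\to\mathbb R$ be Lipschitz on bounded sets. In the frictionless case this covers tracking of the total contact force, of its moments, or of the displacement in $L^2(\Omega')$. For a nonempty compact set $\mathcal P_{ad}\subset\mathcal P$ consider
$$\operatorname{val}(\mathcal P_{ad})=\min_{g\in\mathcal P_{ad}}F(g,p(g)).$$
The minimum is attained, by (11). Let $d_H$ denote the Hausdorff distance in $\mathcal P$.

**Theorem 20** *Under the hypotheses of Theorem 18, for admissible sets contained in a fixed ball,*
$$|\operatorname{val}(\mathcal P_{ad})-\operatorname{val}(\mathcal P_{ad}')|\le C\,d_H(\mathcal P_{ad},\mathcal P_{ad}')^{\theta_0}.$$
*The estimate holds with exponent $1$ for every such $F$ and every ball if and only if $G$ satisfies Frostman's principle.*

*Proof* Compare a minimizer in one set with a nearest point of the other, and apply Theorem 11 and Lemma 6. For necessity, take $F(g,p)=\langle p,\phi\rangle$ and the one-point sets given by Theorem 17. □

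## 7 Tetragonal Materials

Let $0<\kappa<1$, $s>0$ and $(1-\kappa)s^2>2$. Consider the tensor with Voigt constants
$$c_{11}=c_{22}=c_{44}=c_{55}=1,\quad c_{13}=c_{23}=-1,\quad c_{66}=-c_{12}=\kappa,\quad c_{33}=s^2.\tag{23}$$
It is positive definite, because $c_{11}>|c_{12}|$ and $c_{33}(c_{11}+c_{12})>2c_{13}^2$.

The equilibrium equations decouple. Their decaying solutions are $u_j=\hat u_je^{i\xi\cdot x+d_jx_3}$, where
$$d_1=(\xi_1^2+\kappa\xi_2^2)^{1/2},\qquad d_2=(\kappa\xi_1^2+\xi_2^2)^{1/2},\qquad d_3=|\xi|/s.$$
Zero shear traction means $\hat u_j=-i\xi_j\hat u_3/d_j$ for $j=1,2$. Computing $\sigma_{33}$, we obtain
$$a(\xi)=s|\xi|-T_1-T_2,\qquad T_j=\xi_j^2/d_j.$$
For fixed $\kappa$ and large $s$ this function is convex, so Theorem 12 applies.

**Example 21** Lipschitz dependence can hold without a comparison principle. Take $\kappa=1/100$ and $s=16$. On $S^1$,
$$\Delta T_1=\kappa(2\kappa\xi_2^2-\xi_1^2)d_1^{-5}\ge-\kappa d_1^{-3},$$
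and symmetrically for $T_2$. Hence $\Delta a(0,1)=16-20+\kappa<0$, and $a$ is not convex.

On the other hand, both $d_j^2$ are at least $\kappa$ and one of them is at least $1/2$, so $\Delta(T_1+T_2)>-11$. Also $T_1+T_2\le\sqrt2$. On $S^1$ it follows that
$$a^2\,\Delta(|\xi|^2/a)\ge2a-\Delta a\ge16-2\sqrt2-11>0.$$
Thus $|\xi|^2/a$ is convex, and (5) holds.

The last theorem shows that the exponent in (11) cannot be improved for all materials at once, even for a smooth average of the pressure.

**Theorem 22** *Let $\theta>1/2$. Every material (23) with $(\kappa,s)$ sufficiently close to $(0,\sqrt2)$ has a lever with $\theta_1<\theta$. Under the hypotheses of Theorem 18, such a material satisfies $\frac12<\theta_*<\theta$.*

*Proof* As $(\kappa,s)\to(0,\sqrt2)$, $a$ converges uniformly on $S^1$ to $\sqrt2-|\xi_1|-|\xi_2|$. This limit vanishes, to second order, exactly on the two diagonals. So $Z=\int_0^\pi d\varphi/a\to\infty$. By symmetry, the probability measures $d\varphi/(Za)$ converge to two equal point masses at $\pi/4$ and $3\pi/4$.

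Rotate the coordinates by $\pi/4$. On $L^2$ of any disc, the line integrals in (3) are uniformly bounded operators that depend strongly continuously on $\omega$. Hence $\tilde G=(4\pi/Z)G$ converges strongly to
$$G_0\mu(x)=\int\mu(x_1,t)\,dt+\int\mu(t,x_2)\,dt.$$

Fix a small $\tau>0$. Choose disjoint intervals $I_1,I_2$ and disjoint intervals $J_1,J_2$ with
$$|I_1|=|J_2|=1/\tau,\qquad|I_2|=|J_1|=3\tau/2.$$
Let $\lambda_0$ be constant on each of the rectangles $I_1\times J_1$, $I_2\times J_1$, $I_2\times J_2$, with masses $1$, $-(1+\tau)$, $1$, and zero elsewhere. On these rectangles $1+G_0\lambda_0$ equals $\frac13+\tau$, $-\frac13$, $\frac13+\tau$, respectively. Put
$$\rho=\tfrac13+2\tau,\qquad\beta=\frac{|\lambda_0|}{\rho-(1+G_0\lambda_0)\operatorname{sign}\lambda_0}.$$
Then $\beta$ is bounded and nonnegative, and $\lambda_0=\beta(\rho\operatorname{sign}\lambda_0-1-G_0\lambda_0)$.

By Lemma 7, the solution of $\lambda=\beta(\rho\operatorname{sign}\lambda_0-1-\tilde G\lambda)$ is bounded and converges to $\lambda_0$ in $L^2$. It satisfies $(1+\tilde G\lambda)\operatorname{sign}\lambda\le\rho$. Therefore $(4\pi/Z)\lambda$ is eventually a $(\rho,N)$-lever for $G$, with $N=(3+2\tau)/(1-\tau)$.

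As $\tau\to0$, the corresponding $\theta_1$ tends to $\log3/\log9=1/2$. We fix $\tau$ with $\theta_1<\theta$. The last assertion follows from Theorems 11 and 17. □
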